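\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{^{\mathrm T}}\newcommand{\R}{\mathbb R}
\newcommand{\bp}{\bm p}\newcommand{\bv}{\bm v}\newcommand{\bu}{\bm u}
\newcommand{\bd}{\bm d}\newcommand{\bB}{\bm B}\newcommand{\bI}{\bm I}
\newcommand{\bx}{\bm x}\newcommand{\be}{\bm e}\newcommand{\bn}{\bm n}
\newcommand{\by}{\bm y}\newcommand{\ba}{\bm\alpha}
\newcommand{\bz}{\bm\zeta}\newcommand{\bxi}{\bm\xi}
\newcommand{\hp}{\hat{\bm p}}\newcommand{\he}{\hat{\bm e}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Ac}{A_{\rm crit}}\newcommand{\Ar}{A_{\rm rad}}
\begin{document}
\title{The Cost of Radial Feedback in Input-Limited Prescribed-Performance Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

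\begin{abstract}
Radial feedback directs a bounded input against the difference between the velocity and a virtual velocity that depends on time and position. We quantify the cost of this structure for second-order systems with at least two outputs, whose input gain has a uniformly positive definite symmetric part. The virtual velocity is taken parallel to the position error. For a class of funnels and loss profiles, we find, up to its boundary, the set of initial states from which such a feedback can retain the funnel for every finite upper gain bound. One explicit design serves the whole set. For constant bounds, it needs at most $(1+r_p^{-1/2})/2$ times the net acceleration needed by unrestricted feedback, where $r_p$ is the initial position reserve. Tangential initial velocities give equality, so the cost is unbounded. We also study recovery into a constant funnel, without disturbance and at a fixed gain ratio $\chi\ge2$. From rest at a large distance, the best time-invariant isotropic radial feedback that recovers globally is slower than unrestricted feedback by a factor of order $\sqrt\chi$.
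\end{abstract}
\begin{IEEEkeywords}
Actuator degradation, backstepping, input constraints, performance limits, prescribed performance.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{unnel} control \cite{Ilchmann2002} and prescribed performance control \cite{Bechlioulis2008} keep a tracking error inside a boundary chosen by the designer. For multivariable systems of relative degree two, a common design assigns a virtual velocity to each position error and applies the input against the resulting velocity error \cite{Berger2018,Dong2026}. This \emph{radial} structure is attractive because only the symmetric part of the input gain enters the estimates.

Sufficient saturation levels for funnel control were derived in \cite{Hopfe2010,Hackl2013}, and recent feasibility conditions for other designs appear in \cite{Trakas2026,Gadginmath2026}. Berger \cite{Berger2024} instead relaxes the funnel under saturation. Safe backstepping \cite{Taylor2022} constructs invariant sets whose velocity sections are balls. These works analyze particular designs. They do not optimize over the virtual velocity or bound what any choice of it can achieve.

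The closest work is that of Dong, Guo, and Berger \cite{Dong2026}. They compare a sufficient effectiveness level for a radial feedback with the level required by the plant, and obtain the ratio $7.83$ in a scalar example. Their recovery estimate applies while both of their error bounds still hold. This leaves open how much of the gap a better radial design can remove, particularly with several outputs, and how quickly such a design can recover once the bounds are lost.

We answer these questions by lower bounds and matching designs. The contributions are the following.
\begin{enumerate}
\item \emph{The largest set retained by radial feedback.} At each position, take the velocity interval allowed by scalar braking, and form the ball with this interval as a diameter. Under Assumptions~\ref{ass:shape} and~\ref{ass:width}, the resulting set is invariant under an explicit radial feedback. No radial feedback with virtual velocity parallel to the position error can retain the funnel for every finite upper gain bound from a state outside its closure (Theorem~\ref{thm:set}).
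\item \emph{The exact input factor.} For constant bounds and at least two outputs, the worst-case ratio of the net acceleration required by these feedbacks to that required by the plant is
\[
 \tfrac12\bigl(1+r_p^{-1/2}\bigr),\qquad r_p=1-\|\bp_0\|^2/\rho^2 .
\]
Here $\bp_0$ is the initial position error and $\rho$ is the funnel radius. For one output the ratio is $1$ (Theorem~\ref{thm:factor}).
\item \emph{The cost in recovery time.} Fix the gain ratio $\chi>1$, with constant bounds, no disturbance, and at least two outputs. Global recovery by time-invariant isotropic radial feedback limits the virtual speed to a multiple of the square root of the distance. We find the best coefficient asymptotically as $\chi\to\infty$. The resulting delay is a factor of order $\sqrt\chi$ (Theorem~\ref{thm:recovery}).
\end{enumerate}

Three ingredients come from earlier work. Klomp, Lidberg, and Gordon \cite{Klomp2014} showed that a particle with bounded acceleration minimizes its excursion from a circle along a parabola. Proposition~\ref{prop:plant} is a robust feedback version of that observation. Square-root velocity profiles with a linear core are standard in servo design \cite{Workman1987}. The comparison feedback in Theorem~\ref{thm:recovery}(iii) uses the implicit gain scheduling of \cite{Korobov1979,Megretski1996}.

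\section{System and Feedback Classes}
\subsection{Model and Bounds}
We use the model of \cite{Dong2026} in error coordinates,
\begin{equation}
 \dot\bp=\bv,\qquad \dot\bv=\eta(t)\bB(t)\bu+\bd(t),\qquad t\ge0,
 \label{eq:plant}
\end{equation}
with $\bx=(\bp,\bv)\in\R^{2m}$. The term $\bd$ collects drift, disturbance, and reference acceleration. The signals are measurable, and they are \emph{admitted} if
\begin{equation}
\begin{gathered}
 0\le\eta_L(t)\le\eta(t)\le\bar\eta,\qquad \|\bd(t)\|\le D(t),\\
 \sym\bB(t)\succeq b_-\bI,\qquad\|\bB(t)\|\le b_+ .
\end{gathered}\label{eq:bounds}
\end{equation}
Here $\sym\bB=(\bB+\bB\T)/2$, $\bar\eta,b_->0$, and $\eta_L,D$ are bounded and measurable. The input satisfies $\|\bu\|\le U$, and all norms are Euclidean or induced. Our positive results use \eqref{eq:bounds} only along the solution, so they also cover state-dependent gains and drifts within these bounds.

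The requirement is $\|\bp(t)\|<\rho(t)$ for all $t\ge0$, where $\rho\in W^{2,\infty}$ is positive. Write $r=\|\bp\|$, $\hp=\bp/r$, and $[s]_+=\max\{s,0\}$. Define the \emph{net acceleration} $A$ and its value $w$ relative to the boundary by
\begin{equation}
 A(t)=\eta_L(t)b_-U-D(t),\qquad w=A+\ddot\rho .
 \label{eq:A}
\end{equation}
For every unit vector $\bn$, the input $\bu=-U\bn$ gives $\bn\T\dot\bv\le-A$.

\begin{assumption}[Loss followed by restoration]\label{ass:shape}
There are $t_r\ge0$ and $w_0,\bar w>0$ such that $w\le0$ on $[0,t_r)$. On $[t_r,\infty)$, we have $w_0\le w\le\bar w$, and $t^3w(t)$ is nondecreasing.
\end{assumption}

For $s<\rho(t)$, define the scalar braking curve
\begin{equation}
 \beta(t,s)=\inf_{\tau>0}
 \frac{\rho(t+\tau)-s+\int_0^\tau(\tau-\sigma)A(t+\sigma)\,d\sigma}{\tau}.
 \label{eq:beta}
\end{equation}
For $0\le r<\rho(t)$, the endpoints $-\beta(t,-r)$ and $\beta(t,r)$ have midpoint $-g$ and half-difference $R$, where
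\begin{equation}
\begin{aligned}
 g(t,r)&=\tfrac12[\beta(t,-r)-\beta(t,r)],\\
 R(t,r)&=\tfrac12[\beta(t,-r)+\beta(t,r)].
\end{aligned}\label{eq:gR}
\end{equation}

\begin{assumption}[Positive width]\label{ass:width}
There is $R_0>0$ such that $R(t,r)\ge R_0$ whenever $\eta_L(t)>0$ and $0\le r<\rho(t)$.
\end{assumption}

Both assumptions hold for constant $\rho$ and constant $A>0$. Section~\ref{sec:exp} verifies them for exponential funnels with a complete loss followed by restoration.

\subsection{Radial Feedback}
A \emph{feedback} is a map $\bu(t,\bx)$ with $\|\bu\|\le U$, defined at least for $r<\rho(t)$. It is measurable in $t$ and locally Lipschitz in $\bx$, locally uniformly in $t$. It is \emph{radial} if
\begin{equation}
 \bu=-a(t,\bx)\he,\quad \be=\bv-\ba(t,\bp),\quad q=\|\be\|,\quad\he=\be/q,
 \label{eq:radial}
\end{equation}
with $\bu=\bm0$ at $q=0$. The virtual velocity $\ba$ is locally Lipschitz, and the amplitude $a$ has a positive lower bound on each compact subset of $\{q>0\}$. A radial feedback is \emph{centered} if $\ba(t,\bp)$ is always a scalar multiple of $\bp$. Every tuning of the controller in \cite{Dong2026} is centered and radial.

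A feedback \emph{retains the funnel} from $\bx_0$ if, for every finite $b_+$ and all admitted signals, the solution with $\bx(0)=\bx_0$ exists and satisfies $r<\rho$ on $[0,\infty)$. This matches the rate conditions and the threshold $\eta_B$ of \cite{Dong2026}, none of which involves $b_+$. Section~\ref{sec:recovery} treats a fixed $b_+$.

Given $\bx_0=(\bp_0,\bv_0)$, write $r_0=\|\bp_0\|$ and $\bv_0=v_r\hp_0+\bv_\perp$ with $\bv_\perp\perp\hp_0$. If $\bp_0=\bm0$, choose the unit vector $\hp_0$ so that $\bv_\perp=\bm0$. The \emph{mirror image} of $\bx_0$ is $\bx_0^\sharp=(\bp_0,\bv_0^\sharp)$, where $\bv_0^\sharp=v_r\hp_0-\bv_\perp$. It lets us treat feedbacks that are not centered, whose virtual velocity could otherwise be fitted to a single initial state.

\section{Main Results}
\subsection{The Braking Curve}
\begin{lemma}[Properties of the braking curve]\label{lem:beta}
Under Assumption~\ref{ass:shape}, the infimum in \eqref{eq:beta} has a unique minimizer $\tau=1/\lambda(t,s)$, and the following hold.
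\begin{enumerate}
\item[(i)] The function $\lambda$ is continuous, and it is convex in $s$.
\item[(ii)] The function $\beta(t,s)+\int_0^tA$ is continuously differentiable. Moreover, $\partial_s\beta=-\lambda$ and, for almost every $t$, $\partial_t\beta=\lambda\beta-A$.
\item[(iii)] We have $\beta\le\dot\rho+\sqrt{2\bar w(\rho-s)}$. For $t\ge t_r$, also $\beta\ge\dot\rho+\sqrt{2w_0(\rho-s)}$.
\item[(iv)] Let $\|\bn\|=1$, and let $\eta=\eta_L$, $\bB=b_-\bI$, and $\bd=D\bn$ on $[t,\infty)$. Any solution with $\|\bu\|\le U$ and $r<\rho$ on this interval satisfies $\bn\T\bv(t)\le\beta(t,\bn\T\bp(t))$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By Taylor's formula, the quotient in \eqref{eq:beta} equals
\begin{equation}
 \dot\rho(t)+\frac{\rho(t)-s}{\tau}
 +\int_0^\tau\Bigl(1-\frac\sigma\tau\Bigr)w(t+\sigma)\,d\sigma .
 \label{eq:taylor}
\end{equation}
Bounding $w$ and minimizing over $\tau$ gives (iii).

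The $\tau$-derivative of \eqref{eq:taylor} is $[I_t(\tau)-\rho(t)+s]/\tau^2$, where $I_t(\tau)=\int_0^\tau\sigma w(t+\sigma)\,d\sigma$. The function $I_t$ is nonpositive up to $[t_r-t]_+$ and then increases strictly to infinity. The derivative therefore has one zero, where it changes from negative to positive. This zero is the unique minimizer. It satisfies $t+\tau>t_r$, and the sign change makes it continuous in $(t,s)$.

The inverse of $s\mapsto\lambda$ is $\lambda\mapsto\rho(t)-I_t(1/\lambda)$. Its derivative is, almost everywhere,
\[
 \tau^3w(t+\tau)=\Bigl(\frac{\tau}{t+\tau}\Bigr)^3(t+\tau)^3w(t+\tau).
\]
This is positive and nondecreasing in $\tau=1/\lambda$. The inverse is thus increasing and concave, which proves (i).

For fixed $T=t+\tau$, denote the quotient in \eqref{eq:beta} by $\ell_T(t,s)$. The function $\ell_T+\int_0^tA$ has the jointly continuous gradient $(\ell_T,-1)/(T-t)$. Since the minimizing $T$ is unique and continuous, the envelope theorem gives (ii).

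In (iv), $\bn\T\dot\bv\ge-A$. Integrating twice gives
\[
 \rho(t+\tau)>\bn\T\bp(t)+\tau\bn\T\bv(t)-\int_0^\tau(\tau-\sigma)A(t+\sigma)\,d\sigma
\]
for every $\tau>0$, which is the claim.
\end{IEEEproof}

\subsection{The Largest Set Retained by Radial Feedback}
Define the virtual velocity and the margin
\begin{equation}
 \ba^\star=-g(t,r)\hp,\qquad h(t,\bx)=R(t,r)-\|\bv-\ba^\star\|,
 \label{eq:h}
\end{equation}
with $\ba^\star=\bm0$ at $\bp=\bm0$. The associated centered radial feedback is
\begin{equation}
 \bu^\star=-U\frac{\bv-\ba^\star}{\max\{\|\bv-\ba^\star\|,R_0/2\}} .
 \label{eq:ustar}
\end{equation}

\begin{theorem}[Optimal radial feedback]\label{thm:set}
Let Assumptions~\ref{ass:shape} and~\ref{ass:width} hold, and let $r_0<\rho(0)$.
\begin{enumerate}
\item[(i)] The feedback \eqref{eq:ustar} retains the funnel from every $\bx_0$ with $h(0,\bx_0)>0$.
\item[(ii)] Suppose that a radial feedback retains the funnel from $\bx_0$ and $\bx_0^\sharp$, or that a centered one retains it from $\bx_0$. Then $h(0,\bx_0)\ge0$.
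\item[(iii)] Let the gain be known, $\bB=b_-\bI$. Suppose that some feedback keeps $r<\rho$, for all admitted $\eta$ and $\bd$, from every $(\bp_0,\bv)$ with $\bv$ in a ball containing $\bv_0$ and $\bv_0^\sharp$. Then $h(0,\bx_0)\ge0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Part (i):} By Lemma~\ref{lem:beta}(ii), $g$ is continuously differentiable and $g(t,0)=0$. Hence $\ba^\star$ and $h$ are locally Lipschitz. Put
\[
 \mu=\tfrac12[\lambda(t,r)+\lambda(t,-r)],\qquad
 \nu=\tfrac12[\lambda(t,r)-\lambda(t,-r)],
\]
so that $|\nu|<\mu$. Since $\beta(t,\pm r)=R\mp g$, Lemma~\ref{lem:beta}(ii) gives
\begin{equation}
\begin{aligned}
 \partial_rg&=\mu,&\partial_tg&=\mu g-\nu R,\\
 \partial_rR&=-\nu,&\partial_tR&=\mu R-\nu g-A .
\end{aligned}\label{eq:partials}
\end{equation}
By Lemma~\ref{lem:beta}(i), $\mu$ is even and convex in $r$, so it is nondecreasing for $r\ge0$. Consequently,
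\begin{equation}
 g/r\le\mu .
 \label{eq:convex}
\end{equation}

Consider a solution on its maximal interval inside the funnel, and let $\be=\bv-\ba^\star$. When $r,q>0$, put $c=\he\T\hp$. Then $\dot r=qc-g$, and \eqref{eq:partials} gives the total derivatives
\[
 \dot g=\mu qc-\nu R,\qquad \dot R=\mu R-\nu qc-A .
\]
Differentiating $\be=\bv+g\hp$ yields
\[
 \dot q=\he\T\dot\bv+c\dot g+(g/r)q(1-c^2).
\]
Subtracting $\dot q$ from $\dot R$, we obtain the identity
\begin{equation}
 \dot h=(\mu+\nu c)h+\Bigl(\mu-\frac gr\Bigr)q(1-c^2)-(A+\he\T\dot\bv).
 \label{eq:identity}
\end{equation}

Suppose $0<h<R_0/2$. The first two terms are nonnegative by $|\nu|<\mu$ and \eqref{eq:convex}. If $\eta_L(t)>0$, then $q=R-h>R_0/2$, so the input is saturated and $\he\T\dot\bv\le-A$. If $\eta_L(t)=0$, then $\he\T\dot\bv\le D=-A$ at any amplitude. In both cases $\dot h\ge0$.

Times with $r=0$ and $q>0$ are isolated, since $\bv\ne\bm0$ there. At almost every time with $q=0$, we have $\dot q=0$ and $\dot r=-g$, so $\dot h=\mu R-A$. If also $0<h<R_0/2$, then $0<R<R_0$. This forces $\eta_L(t)=0$, and again $\dot h\ge0$.

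It follows that $h\ge h_0:=\min\{h(0,\bx_0),R_0/2\}$ along the solution. Since $\dot r\le q-g=\beta(t,r)-h$, Lemma~\ref{lem:beta}(iii) gives
\[
 \tfrac{d}{dt}(\rho-r)\ge h_0-\sqrt{2\bar w(\rho-r)} .
\]
Thus $\rho-r\ge\min\{\rho(0)-r_0,h_0^2/(2\bar w)\}$. The acceleration is bounded, so the solution exists for all time.

\emph{Part (iii):} Let the ball have center $\ba_0$ and radius $q_0$. Lemma~\ref{lem:beta}(iv) gives
\begin{equation}
 \bn\T\ba_0+q_0\le\beta(0,\bn\T\bp_0),\qquad \bn=\pm\hp_0 .
 \label{eq:slab}
\end{equation}
With $\alpha_r=\hp_0\T\ba_0$, these inequalities state that $|\alpha_r+g|+q_0\le R$. One of the two vectors $\pm\bv_\perp$ has a nonpositive inner product with $\ba_0$. Hence
\begin{equation}
 \|\bv_0-\alpha_r\hp_0\|\le\max\{\|\bv_0-\ba_0\|,\|\bv_0^\sharp-\ba_0\|\}\le q_0 .
 \label{eq:mirror}
\end{equation}
The triangle inequality now gives $\|\bv_0+g\hp_0\|\le R$.

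\emph{Part (ii):} For $m=1$, apply Lemma~\ref{lem:beta}(iv) with $\bn=\pm1$. Let $m\ge2$ and $\ba_0=\ba(0,\bp_0)$. The margin $h$ is the same at $\bx_0$ and $\bx_0^\sharp$, so we may assume that $\bv_0$ is at least as far from $\ba_0$ as $\bv_0^\sharp$ is. For a centered feedback the two distances are equal, and no exchange is needed. Then \eqref{eq:mirror} holds with $q_0=\|\bv_0-\ba_0\|$, and it remains to prove \eqref{eq:slab}. For $q_0=0$, this is Lemma~\ref{lem:beta}(iv).

Let $q_0>0$ and fix $\bn$. Since $m\ge2$, there is a skew-symmetric $\bm S$ with $\exp(-\bm S)\be(0)=q_0\bn$. Apply
\[
 \eta=\bar\eta,\qquad\bd=\bm0,\qquad\bB=b_-\bI+N\bm S,
\]
where $N>0$. These signals are admitted for a finite $b_+$. With $\Theta(t)=\bar\eta N\int_0^t(a/q)\,ds$, we have
\begin{equation}
 \tfrac{d}{dt}\bigl[\exp(\Theta\bm S)\be\bigr]
 =\exp(\Theta\bm S)\bigl[\bar\eta b_-\bu-\tfrac{d}{dt}\ba(t,\bp)\bigr].
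 \label{eq:rotation}
\end{equation}

Fix a small $\delta>0$ and consider the compact set given by $0\le t\le\delta$, $\|\bp-\bp_0\|\le\delta$, and $q_0/2\le q\le2q_0$. On this set, $\bv$ and the right side of \eqref{eq:rotation} are bounded independently of $N$, and $a/q\ge\kappa$ for some $\kappa>0$. Since $\exp(\Theta\bm S)$ is orthogonal, the solution stays in the set for a positive time independent of $N$.

For large $N$, therefore, $\Theta$ reaches $1$ at a time $t_N\le1/(\bar\eta N\kappa)$. Integrating \eqref{eq:rotation} gives
\[
 \bp(t_N)=\bp_0+O(1/N),\quad \bv(t_N)=\ba_0+q_0\bn+O(1/N).
\]
At $t_N$, switch to the signals of Lemma~\ref{lem:beta}(iv). The funnel is retained, so $\bn\T\bv(t_N)\le\beta(t_N,\bn\T\bp(t_N))$. Letting $N\to\infty$ proves \eqref{eq:slab}.
\end{IEEEproof}

Part (ii) concerns actual trajectories. If $h(0,\bx_0)<0$, each centered radial feedback loses the funnel under a bounded gain with a single switch. Part (iii) concerns the method of proof and needs no gain uncertainty. It limits every invariant subset of the funnel whose velocity sections are balls. The two-bound region of \cite{Dong2026} and the backstepping sets of \cite{Taylor2022} have such sections.

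\subsection{The Exact Input Factor}
In this subsection, $\rho$, $D$, and $\eta_L>0$ are constant. We vary $A>0$ through $U=(D+A)/(\eta_Lb_-)$. Then $\beta(s)=\sqrt{2A(\rho-s)}$ and
\begin{equation}
\begin{aligned}
 g&=\sqrt{A/2}\,\bigl(\sqrt{\rho+r}-\sqrt{\rho-r}\bigr),\\
 R&=\sqrt{A/2}\,\bigl(\sqrt{\rho+r}+\sqrt{\rho-r}\bigr),
\end{aligned}\label{eq:const}
\end{equation}
with $R_0=\sqrt{A\rho}$.

Fix $\bx_0$ with $r_0<\rho$ and $\bv_0\ne\bm0$. Let $\Ac$ be the infimum of the values $A>0$ for which some feedback retains the funnel from $\bx_0$ and $\bx_0^\sharp$. Define $\Ar$ in the same way using radial feedback. By Theorem~\ref{thm:set}, $\Ar$ is also the infimum for centered radial feedback and the single state $\bx_0$.

\begin{proposition}[Requirement of the plant]\label{prop:plant}
We have $\Ac=A_*(\bp_0,\bv_0)$, where
\begin{equation}
 A_*(\bp,\by)=\max_{\|\bn\|=1}\frac{[\bn\T\by]_+^2}{2(\rho-\bn\T\bp)} .
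 \label{eq:Astar}
\end{equation}
The value is the same for the single state $\bx_0$.
\end{proposition}
\begin{IEEEproof}
Lemma~\ref{lem:beta}(iv), applied to $\bx_0$, gives the lower bound. For the converse, let $r<\rho$ and $\by\ne\bm0$. Exchanging the maximizations over $\bn$ and $\tau$ shows that
\begin{equation}
 A_*(\bp,\by)=\max_{\tau>0}\,2(\|\bp+\tau\by\|-\rho)/\tau^2>0 .
 \label{eq:Atau}
\end{equation}
The maximizers are the positive roots of the quartic $(\rho+A_*\tau^2/2)^2-\|\bp+\tau\by\|^2$. This quartic is nonnegative for $\tau>0$, so its positive roots have even multiplicity. Its four roots sum to zero. It therefore has exactly one positive root, and that root is double.

The maximizer $\tau$ is thus unique and nondegenerate. By the implicit function theorem, $\tau$ and $\bn=(\bp+\tau\by)/\|\bp+\tau\by\|$ are smooth in $(\bp,\by)$. Differentiation and stationarity in \eqref{eq:Atau} give
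\begin{equation}
\begin{gathered}
 \nabla_{\bp}A_*=2\bn/\tau^2,\quad\nabla_{\by}A_*=2\bn/\tau,\quad\bn\T\by=A_*\tau,\\
 \bn\T\bp=\rho-A_*\tau^2/2\ge-\tau\|\by\|/2 .
\end{gathered}\label{eq:grad}
\end{equation}

Let $A_*(\bp_0,\bv_0)<A_1<A_2<A$, and put $\by=\bv+\epsilon\bp$. Choose $\epsilon>0$ so small that $A_*(\bp,\by)<A_1$ initially and $\epsilon(3\sqrt{A\rho}+\epsilon\rho)\le A-A_2$. The initial value is the same at $\bx_0$ and $\bx_0^\sharp$. Use
\[
 \bu=-U\min\bigl\{1,[2A_*(\bp,\by)/A_1-1]_+\bigr\}\,\bn .
\]
This map vanishes near $\by=\bm0$ and is locally Lipschitz.

When $A_1\le A_*\le A_2$, the input is saturated, and \eqref{eq:Astar} gives $\|\by\|\le2\sqrt{A\rho}$. Using $\dot\bp=\by-\epsilon\bp$, $\dot\by=\dot\bv+\epsilon\bv$, and \eqref{eq:grad}, we find
\begin{align*}
 \tfrac\tau2\dot A_*&=A_*-\epsilon\bn\T\bp/\tau+\bn\T\dot\bv+\epsilon\bn\T\bv\\
 &\le A_2-A+\epsilon\bigl(\tfrac32\|\by\|+\epsilon\rho\bigr)\le0 .
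\end{align*}
Hence $A_*\le A_1$ along the solution. Taking $\bn=\hp$ in \eqref{eq:Astar} gives $\dot r\le\sqrt{2A_1(\rho-r)}-\epsilon r$, which is negative near $r=\rho$. The solution stays away from the boundary and exists for all time.
\end{IEEEproof}

\begin{theorem}[Input cost of radial feedback]\label{thm:factor}
For the constant bounds above, $\Ar$ is the unique $A>0$ with
\begin{equation}
 \bigl(\sqrt{2A(\rho-r_0)}-v_r\bigr)\bigl(\sqrt{2A(\rho+r_0)}+v_r\bigr)=\|\bv_\perp\|^2 .
 \label{eq:Arad}
\end{equation}
With $r_p=1-r_0^2/\rho^2$,
\begin{equation}
 1\le\frac{\Ar}{\Ac}\le\frac12\Bigl(1+\frac1{\sqrt{r_p}}\Bigr).
 \label{eq:factor}
\end{equation}
The lower bound is attained if $\bv_\perp=\bm0$, which is always the case for $m=1$. The upper bound is attained if $\bv_0\perp\bp_0$, and then
\begin{equation}
 \Ac=\frac{\|\bv_0\|^2}{\rho(1+\sqrt{r_p})},\qquad
 \Ar=\frac{\|\bv_0\|^2}{2\rho\sqrt{r_p}} .
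 \label{eq:tangential}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The difference between the two sides of \eqref{eq:Arad} equals $R^2-\|\bv_0+g\hp_0\|^2$, so it has the sign of $h(0,\bx_0)$. It is quadratic in $\sqrt A$, with positive leading coefficient and constant term $-\|\bv_0\|^2$. It has one positive root, which gives $\Ar$ by Theorem~\ref{thm:set}.

Clearly $\Ar\ge\Ac$. If $\bv_\perp=\bm0$, then $\Ar$ equals the quotient in \eqref{eq:Astar} for $\bn=\bv_0/\|\bv_0\|$, so equality holds.

At $r=r_0$, formula \eqref{eq:const} gives
\[
 R^2+g^2=2A\rho,\quad Rg=Ar_0,\quad R^2-g^2=2A\rho\sqrt{r_p}.
\]
Thus $\Lambda^2:=R^2/(R^2-g^2)$ is the upper bound in \eqref{eq:factor}. For a unit vector $\bn$, put $c=\bn\T\hp_0$ and $H=2A(\rho-\bn\T\bp_0)=R^2+g^2-2Rgc$. Expansion gives
\begin{align}
 (R^2-g^2)H&=R^2(R-gc)^2-g^2(Rc-g)^2,\label{eq:id1}\\
 H&=R^2(1-c^2)+(Rc-g)^2 .\label{eq:id2}
\end{align}

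Take $A=\Ac$. By \eqref{eq:Astar} and \eqref{eq:id1}, $\bn\T\bv_0\le\sqrt H\le\Lambda(R-gc)$ for every $\bn$. Hence $\|\bv_0+\Lambda g\hp_0\|\le\Lambda R$. Both $g$ and $R$ are proportional to $\sqrt A$, so $h(0,\bx_0)\ge0$ at the level $\Lambda^2\Ac$. This proves \eqref{eq:factor}.

Finally, let $\bv_0\perp\bp_0\ne\bm0$ and choose $A$ so that $R=\|\bv_0\|$. By \eqref{eq:id2}, $[\bn\T\bv_0]_+^2\le R^2(1-c^2)\le H$. Both inequalities are equalities for the unit vector in the span of $\bp_0$ and $\bv_0$ with $c=g/R$ and $\bn\T\bv_0>0$. Therefore $A=\Ac$. The relation $R^2=A\rho(1+\sqrt{r_p})$ gives the first formula in \eqref{eq:tangential}, and \eqref{eq:Arad} gives the second. For $\bp_0=\bm0$, both values equal $\|\bv_0\|^2/(2\rho)$.
\end{IEEEproof}

For tangential motion near the boundary, the plant requirement tends to the centripetal value $\|\bv_0\|^2/\rho$. The requirement of radial feedback tends to infinity. When $D=0$, the ratio in \eqref{eq:factor} is also the ratio of the input limits.

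\subsection{Recovery After the Bound Is Lost}\label{sec:recovery}
A long outage can leave the state far outside the funnel. We now start at the time of restoration, with constant $\rho$, $D=0$, $\eta_L=\bar\eta$, and a \emph{fixed} $b_+$. Put
\[
 \chi=b_+/b_-,\qquad M=\chi A,
\]
so that $\|\dot\bv\|\le M$. Feedbacks are now defined on all of $\R^{2m}$.

A feedback \emph{recovers globally} if every solution, for every admitted gain, satisfies $r<\rho$ at all sufficiently large times. For $r_0>\rho$, let $T(r_0)$ be the supremum of the times at which $r\ge\rho$, taken over admitted gains and solutions starting at rest at distance $r_0$. A radial feedback is \emph{isotropic} if it is time invariant, $\ba=-\gamma(r)\hp$, and $a(\bm Q\bp,\bm Q\bv)=a(\bp,\bv)$ for every orthogonal $\bm Q$.

\begin{theorem}[Time cost of radial feedback]\label{thm:recovery}
In this setting, let $m\ge2$ and $\chi>1$.
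\begin{enumerate}
\item[(i)] Every isotropic radial feedback that recovers globally, even for constant gains only, satisfies
\begin{gather}
 0<\gamma(r)<\frac{\sqrt{Mr}}{\sqrt{\chi^2-1}}\qquad(r\ge\rho),\label{eq:growth}\\
 T(r_0)\ge(1-\rho/r_0)\sqrt{\chi^2-1}\,\sqrt{r_0/M}.\label{eq:Tlow}
\end{gather}
\item[(ii)] There is an isotropic radial feedback with $\gamma(r)=\sqrt{Mr}/(\chi+2)$ for $r\ge\rho/2$ that recovers globally and has $T(r_0)\le(2\chi+6)\sqrt{r_0/M}$.
\item[(iii)] There is a feedback, independent of $b_+$, that recovers globally and has $T(r_0)\le4\sqrt{r_0/A}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Part (i):} A zero of $\gamma$ on $[\rho,\infty)$ would give an equilibrium outside the funnel. If $\gamma<0$ on this interval, take $\bB=b_-\bI$ and start at rest with $r>\rho$. The motion stays on a line, and $\ddot r>0$ whenever $\dot r=0$, so $r$ never decreases. Hence $\gamma>0$ on $[\rho,\infty)$.

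Suppose that $(\chi^2-1)\gamma(r)^2\ge Mr$ for some $r\ge\rho$. Let $a(y)$ be the amplitude at distance $r$ when the velocity is tangential with speed $y$. The continuous function $y^2/r-\bar\eta b_+a(y)$ is negative at $y=0$ and nonnegative at $y=\gamma(r)\sqrt{\chi^2-1}$. Choose a zero $y$ in this interval and put $\phi=\arctan(y/\gamma(r))$. Then $\cos\phi\ge1/\chi$.

Identify a plane in $\R^m$ with $\mathbb C$. Let $\bB$ be multiplication by $b_+e^{-i\phi}$ on this plane and by $b_+$ on its orthogonal complement. This constant gain is admitted. Along $\bp(t)=re^{iyt/r}$, we have $\he=e^{i\phi}\hp$, and so
\[
 \bar\eta\bB\bu=-\bar\eta b_+a(y)\hp=-(y^2/r)\hp=\ddot\bp .
\]
The circle is a solution that never enters the funnel. This contradiction proves \eqref{eq:growth}.

Now take $\bB=b_-\bI$, start at rest at distance $r_0$, and put $G=\max_{[\rho,r_0]}\gamma$. Until $r$ reaches $\rho$, we have $\ddot r<0$ when $\dot r=0$, and $\ddot r>0$ when $\dot r<-G$. Thus $-G\le\dot r\le0$ and $T(r_0)\ge(r_0-\rho)/G$. Inserting \eqref{eq:growth} gives \eqref{eq:Tlow}.

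\emph{Part (ii):} Put $\epsilon=1/(\chi+2)$, $\epsilon_1=1/(\chi+7/3)$, and $2\delta=(\epsilon-\epsilon_1)\sqrt{M\rho/2}$. Define
\begin{gather*}
 z=\sqrt{M\max\{r,\rho/2\}},\qquad\bz=M\bp/z,\\
 \ba=-\epsilon\bz,\qquad\bu=-U\be/\max\{q,\delta\}.
\end{gather*}
We use the corrected velocity error
\begin{equation}
 V=q-\epsilon\,\frac{\bz\T\be}{q+z}.
 \label{eq:V}
\end{equation}
Since $\|\bz\|\le z$, we have $|V-q|\le\epsilon q\le q/3$.

For $q>0$, write $\theta=q/(q+z)$, $\bxi=\bz/z$, $c=\he\T\bxi$, and $\by=\bxi-c\theta\he$. Then $\|\by\|\le\|\bxi\|\le1$. As a function of $(\be,\bz,z)$, $V$ has the derivatives
\[
 V_{\be}=\he-\epsilon(1-\theta)\by,\quad V_{\bz}=-\epsilon\theta\he,\quad V_z=\epsilon c\theta(1-\theta).
\]
Let $\iota=1/2$ for $r>\rho/2$ and $\iota=0$ otherwise. The matrices $\bm P_s=\bI-s\iota\bxi\bxi\T$ have norm at most $1$ for $0\le s\le1$. Almost everywhere,
\begin{equation}
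 \dot z=\iota\frac Mz\bxi\T\bv,\quad
 \dot\bz=\frac Mz\bm P_1\bv,\quad
 \dot\be=\dot\bv+\epsilon\dot\bz .
 \label{eq:zrates}
\end{equation}
Combining these formulas gives
\[
 \dot V=V_{\be}\T\dot\bv
 +\epsilon M\,(\bm P_{1-\theta}\he-\epsilon\bm P_1\by)\T\frac{\bv}{q+z}.
\]

For $q\ge\delta$, the first term is at most $-A+\epsilon(1-\theta)M$. Also $\|\bv\|/(q+z)\le\theta+\epsilon(1-\theta)\le1$, so the second term is at most $\epsilon M(\theta+2\epsilon)$. Since $\epsilon\chi=1-2\epsilon$,
\begin{equation}
 \dot V\le-A+\epsilon M(1+2\epsilon)=-4\epsilon^2A\qquad(q\ge\delta).
 \label{eq:Vdot}
\end{equation}
Every solution therefore reaches $q\le\delta$. From then on $V\le4\delta/3$, and so $q\le2\delta$. For $r\ge\rho/2$, this gives
\begin{equation}
 \dot r\le2\delta-\epsilon z\le-\epsilon_1\sqrt{Mr},
 \label{eq:slide}
\end{equation}
which proves global recovery.

A solution starting at rest at $r_0>\rho$ has $q=\epsilon z>\delta$ initially. When $\delta\le q\le\epsilon z$, we have $\|\bv\|\le2\epsilon z$. Using \eqref{eq:zrates} and $\epsilon^2M\le A/8$, we obtain
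\[
 \dot q\le-A+2\epsilon^2M\le-\tfrac34A,\qquad |\epsilon\dot z|\le\tfrac18A .
\]
Hence $q\le\epsilon z$ persists, and $r$ does not increase while $r\ge\rho/2$. The level $q=\delta$ is reached within the time $4\epsilon\sqrt{Mr_0}/(3A)\le\frac43\sqrt{r_0/M}$. By \eqref{eq:slide}, at most $(2/\epsilon_1)\sqrt{r_0/M}$ further time is needed. The sum is the stated bound.

\emph{Part (iii):} For $k>0$, let
\[
 F(k,\bx)=k^2\|\bv+k\bp\|^2+k^4\|\bp\|^2 .
\]
With $\bm X=k\bv$ and $\bm Y=k^2\bp$, direct calculation gives
\begin{align*}
 k\partial_kF-F&=\|\bm X\|^2+4\bm X\T\bm Y+6\|\bm Y\|^2\ge0,\\
 \tfrac92F-k\partial_kF&=\tfrac52\|\bm X\|^2+3\bm X\T\bm Y+\|\bm Y\|^2\ge0 .
\end{align*}
For $\bx\ne\bm0$, the equation $F=A^2/4$ thus has a unique positive root, which is smooth in $\bx$. Let $k(\bx)$ be the minimum of this root and $\bar k=\sqrt{A/\rho}$, with $k(\bm0)=\bar k$. Use
\[
 \bu=-(2Uk/A)(\bv+k\bp).
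\]
This map is locally Lipschitz, and $F\le A^2/4$ gives $\|\bu\|\le U$.

With $\by=\bv+k\bp$, we have $\by\T\dot\bv\le-2k\|\by\|^2$. Therefore
\[
 \partial_{\bx}F\,\dot\bx=2k^2\bigl(\by\T\dot\bv+k\|\by\|^2-k^3\|\bp\|^2\bigr)\le-2kF .
\]
While $k<\bar k$, the value of $F$ is constant, so $\dot k\ge\frac49k^2$. Hence $k$ reaches $\bar k$ within the time $9/(4k(\bx_0))$. The set $F(\bar k,\bx)\le A^2/4$ is invariant, and $r\le\rho/2$ on it. From rest, $1/k(\bx_0)=8^{1/4}\sqrt{r_0/A}$, and $\frac94\,8^{1/4}<4$.
\end{IEEEproof}

The ratio of the growth coefficients in (i) and (ii) tends to $1$ as $\chi\to\infty$. For $\chi\ge2$ and $r_0\ge2\rho$, the best recovery time in the class of part (i) lies between $0.43\sqrt{\chi r_0/A}$ and $5\sqrt{\chi r_0/A}$. Every feedback needs at least $\sqrt{2(r_0-\rho)/A}$ when $\bB=b_-\bI$, so (iii) has the optimal order. The feedback in (iii) differs from \eqref{eq:radial} only in that its virtual velocity $-k(\bx)\bp$ also depends on $\bv$.

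The virtual speed in \cite{Dong2026} grows linearly outside the funnel and violates \eqref{eq:growth}. The recovery estimate there, which assumes positive reserves, therefore cannot extend to all states when $m\ge2$ and $\chi>1$. Saturated linear control of a scalar double integrator is known to lack robustness to persistent disturbances \cite{Shi2002}. The limit \eqref{eq:growth} involves no disturbance and covers every profile $\gamma$.

\section{Examples and Comparison}
\subsection{Exponential Funnels With Complete Loss}\label{sec:exp}
Let $\rho=\rho_\infty+\rho_ae^{-\ell t}$ with $\rho_\infty,\ell>0$ and $\rho_a\ge0$, and put $a_\rho=\ell^2\rho_a$. Suppose that $\eta_L=0$ and $D\ge a_\rho$ on $[0,t_r)$. On $[t_r,\infty)$, let $A$ be nondecreasing with $w_0:=A(t_r)>a_\rho$.

Then $w\le0$ before $t_r$ and $w\ge w_0$ afterward. Both terms of
\[
 t^3w=t^3(A-a_\rho)+a_\rho t^3(1+e^{-\ell t})
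\]
are nondecreasing on $[t_r,\infty)$, so Assumption~\ref{ass:shape} holds. Lemma~\ref{lem:beta}(iii) and $\dot\rho^2\le a_\rho(\rho-\rho_\infty)$ give, for $t\ge t_r$,
\[
 R\ge\dot\rho+\sqrt{w_0\rho}\ge\sqrt{w_0}\bigl(\sqrt\rho-\sqrt{\rho-\rho_\infty}\bigr)
 \ge\frac{\sqrt{w_0}\,\rho_\infty}{2\sqrt{\rho(0)}} .
\]
Assumption~\ref{ass:width} holds as well. Theorem~\ref{thm:set} thus covers both the outage and the braking that follows it. For the spacecraft funnel $0.32+0.78e^{-0.105t}$ of \cite{Dong2026}, $a_\rho\approx0.0086$~m/s$^2$.

\subsection{The Scalar Example}
The nominal scalar example in \cite{Dong2026} has $\rho=1$, $U=3$, $b_-=1$, $D=0.05$, and $(p_0,v_0)=(0,0.1)$. The plant requires effectiveness $0.01833$, while the sufficient level obtained there is $0.1436$.

Theorem~\ref{thm:factor} gives $\Ar=\Ac=0.005$. The feedback \eqref{eq:ustar} therefore succeeds at every effectiveness above $0.055/3\approx0.01833$. The additional constraint $|v|\le1$ in that example also holds if the design uses $A\le1/4$, since $|v|\le R+g\le2\sqrt A$. The ratio $7.83$ is reduced to $1$ within the radial class.

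\subsection{A Constant Auxiliary Radius}
The optimal radius $R$ depends on the position. The threshold $\eta_B$ of \cite{Dong2026} uses a radius $\rho_2$ that does not, and this has a further cost.

Let $\rho$, $\rho_2$, and $D$ be constant, let $\ba=-\gamma(r)\hp$ be continuously differentiable, and let $\bv_0\perp\bp_0$. The initial condition $q\le\rho_2$ gives $\rho_2^2\ge\gamma(r_0)^2+\|\bv_0\|^2$. The inward condition $\dot r\le0$ at $r=\rho$, $\be=\rho_2\hp$ gives $\gamma(\rho)\ge\rho_2$. The worst-case inward condition $\dot q\le0$ at $\be=-\rho_2\hp$ gives $\gamma'(\rho_2+\gamma)\le A$. Integrating over $[r_0,\rho]$ yields
\[
 A(\rho-r_0)\ge2\rho_2^2-\tfrac12(\rho_2+\gamma(r_0))^2\ge\rho_2^2-\gamma(r_0)^2\ge\|\bv_0\|^2 .
\]
Since $\rho-r_0\le\rho r_p$, formula \eqref{eq:tangential} shows that every such design needs $A\ge\Ac/r_p$. Table~\ref{tab:levels} evaluates the three requirements.

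\begin{table}[!t]\centering\footnotesize
\caption{Required $A\rho/\|\bv_0\|^2$ for a tangential initial velocity}\label{tab:levels}
\begin{tabular*}{0.96\columnwidth}{@{\extracolsep{\fill}}lcccc@{}}\toprule
$r_0/\rho$&$0$&$0.6$&$0.96$&$0.999$\\\midrule
Plant&0.5&0.556&0.781&0.957\\
Best radial feedback&0.5&0.625&1.786&11.18\\
Constant $\rho_2$ (lower bound)&1&2.5&25&1000\\\bottomrule
\end{tabular*}
\end{table}

\section{Conclusion}
We determined how far centered radial feedback can be improved when its guarantee must hold for every finite upper gain bound. Under the stated assumptions, the optimal virtual velocity is the midpoint of the scalar braking interval, and the optimal auxiliary radius is half its length. For constant bounds, this design meets the plant requirement with one output. With several outputs, it is within $12.5\%$ of the required net acceleration when $r_p\ge0.64$, but the exact worst-case factor diverges at the boundary. At a fixed gain ratio $\chi$ and without disturbance, global recovery by isotropic radial feedback costs a factor of order $\sqrt\chi$ in time. The largest set retained at a fixed gain ratio and the exact constant in the recovery time remain open.

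\end{document}
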